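# PAC-Bayesian prediction in sparse additive models, design by design

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guedj and Alquier proposed two Gibbs posteriors for sparse additive regression on the trigonometric dictionary. We compare them, for each law of the covariates separately, with the best estimator that knows this law. The posterior that selects arbitrary sets of frequencies comes within a factor $\log(np)$ of this benchmark, simultaneously for all designs and all $\ell^q$-sums of Sobolev balls with $q\le1$. For $q>1$ and $s$ components, the worst factor is $\min(s^{1-1/q},\sqrt s,\sqrt n)$, up to the same logarithm. The posterior that keeps the lowest frequencies loses a power of $n$ when the design density has a polynomial pole.

**Contents.** 1. Introduction. 2. PAC-Bayesian prediction. 3. Sparse approximation. 4. Case studies. 5. Proofs.

## 1. Introduction

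Sparse additive models offer a way to fit nonlinear effects when the number $p$ of covariates exceeds the sample size $n$. Their theory began with penalized methods (Meier, van de Geer and Bühlmann, 2009; Koltchinskii and Yuan, 2010). Minimax rates were found by Raskutti, Wainwright and Yu (2012) and, for $\ell^q$-sums of smoothness balls, by Yuan and Zhou (2016). See also Tan and Zhang (2019), and Ferrere, Gamboa and Loubes (2026) for dependent covariates with a density bounded above and below. The lower bounds in this literature concern product designs or designs comparable to them. Under strong dependence, or when the covariates concentrate on small sets, prediction can be much easier than these rates suggest.

Guedj and Alquier (2013) introduced Gibbs estimators whose oracle inequalities hold under any design, as do those of Suzuki (2012) for fixed covariates. They describe two priors on the trigonometric dictionary. The *nested* prior keeps the first frequencies of each selected covariate, while the *subset* prior keeps an arbitrary set of frequencies. A convergence rate is derived only for the nested prior, and only when the design has a bounded density. This leaves a natural question. The oracle inequalities are valid for each design, but are they optimal for each design?

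There is reason for doubt. Sines and cosines ignore the design, are not localized, and may be nearly collinear under it. We show that the answer is nevertheless positive for the subset prior, up to one logarithm, on all $\ell^q$-sums of Sobolev balls with $q\le 1$. The estimator uses neither the design distribution nor the regularities, radii or active covariates. We then determine the loss for $q>1$, which includes the class studied by Guedj and Alquier, and we show that the nested prior has no such property.

The closest statistical result we know is due to L. Zhang (2013). In fixed-design linear regression over an $\ell^q$-ball, $q\le1$, he constructs from the design and the ball an estimator that is minimax for that design within a factor $\log^{1-q/2}p$. His adaptation to the radius costs an additive term of order $\sqrt{\log(n)/n}$. In approximation theory, Li and Siegel (2024) bound sparse approximation on the convex hull of a dictionary by the entropy numbers of that hull. Both results concern scalar coefficients under an $\ell^1$-type constraint. A Sobolev ball is an ellipsoid, and for ellipsoids over a general dictionary sparse estimation is not optimal, as Model 3 below shows.

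For ellipsoids, Bach (2017) controls the number of features needed by the effective dimension of the kernel. That quantity may be far larger than the dimension governing the minimax risk, and Yang, Pilanci and Wainwright (2017) make their comparability an assumption. Our main observation is that, for the trigonometric dictionary, they are comparable up to a logarithm under *every* measure. The reason is that shifting frequencies is a unitary operation whatever the design.

Section 2 contains the statistical results, and Section 3 the approximation theorem behind them. Three designs are examined in Section 4. All proofs are gathered in Section 5.

## 2. PAC-Bayesian prediction

We observe $n\ge2$ i.i.d. pairs $(\mathbf X_i,Y_i)$ with $Y_i=\psi^\star(\mathbf X_i)+\xi_i$. The law $\mu$ of $\mathbf X_1$, called the design, is an arbitrary probability on $(-1,1)^p$, and $\|\cdot\|$ is the norm of $L^2(\mu)$. We keep the first two assumptions of Guedj and Alquier (2013).

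**(A1)** $\mathbb E[\xi_1|\mathbf X_1]=0$, and $\mathbb E[|\xi_1|^k|\mathbf X_1]\le\frac{k!}2\sigma^2L^{k-2}$ for all integers $k\ge2$.

**(A2)** $\|\psi^\star\|_\infty\le C$, where $C>\max(1,\sigma)$.

Let $R(\psi)=\mathbb E(Y_1-\psi(\mathbf X_1))^2$ and let $R_n$ be its empirical version. Then $R(\psi)-R(\psi^\star)=\|\psi-\psi^\star\|^2$.

The dictionary is $\varphi_1=1$, $\varphi_{2h}(x)=\cos(\pi hx)$, $\varphi_{2h+1}(x)=\sin(\pi hx)$. Put
$$\varphi_{jk}(\mathbf x)=\varphi_k(x_j),\qquad\psi_\theta=\sum_{j\le p}\sum_{k\ge1}\theta_{jk}\varphi_{jk},$$
so that $\|\psi_\theta\|_\infty\le\|\theta\|_1$. We write $\|\theta\|_0$ for the number of nonzero coefficients.

Fix $\alpha\in(0,1/2)$ and a minimal regularity $r_0\in(1/2,1]$, and set $K=\lceil n^{1/(2r_0-1)}\rceil$. The choice $r_0=1$, $K=n$ covers the regularities considered by Guedj and Alquier. A model is a finite set $J$ of pairs $(j,k)$, with sections $J_j=\{k:(j,k)\in J\}$ and active set $S=\{j:J_j\neq\emptyset\}$.

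- The **subset prior** draws $J\subset\{1,\dots,p\}\times\{1,\dots,K\}$ with probability proportional to $\alpha^{|J|}\binom p{|S|}^{-1}\prod_{j\in S}\binom K{|J_j|}^{-1}$.
- The **nested prior** draws a model with sections $J_j=\{1,\dots,m_j\}$, with probability proportional to $\alpha^{|J|}\binom p{|S|}^{-1}$.

Given $J$, the vector $\theta$ is uniform on the $\ell^1$-ball of radius $C$ in $\mathbb R^J$. Call the resulting law $\Pi$. For a fixed $\ell\in(0,1)$, the Gibbs posterior is
$$\hat\Pi(\mathrm d\theta)\propto e^{-\delta R_n(\psi_\theta)}\Pi(\mathrm d\theta),\qquad \delta=\frac{n\ell}{w+4(\sigma^2+C^2)},\quad w=8C\max(L,C).$$
The randomized estimator is $\psi_{\hat\theta}$ with $\hat\theta\sim\hat\Pi$, and the aggregated estimator is $\int\psi_\theta\,\hat\Pi(\mathrm d\theta)$. Throughout, $\hat\psi$ stands for either one. The letters $c$ and $\mathcal D$ denote positive constants that depend only on $C,L,\sigma,\ell,\alpha,r_0$ and may change from line to line.

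We turn to the function classes. For $q\in(0,\infty]$ and a nonnegative array $a=(a_{jk})$ with $s\ge1$ nonzero rows, define
$$\Theta_q(a)=\Big\{(a_{jk}u_{jk})_{j,k}:\ \sum_{j\le p}\|u_j\|_2^q\le1\Big\},\qquad\mathcal F_q(a)=\{\psi_\theta:\theta\in\Theta_q(a)\}.$$
For $q=\infty$ the constraint reads $\max_j\|u_j\|_2\le1$. The class is *admissible* if each sequence $k\mapsto k^{r_0}a_{jk}$ is nonincreasing and $\|\theta\|_1\le C$ on $\Theta_q(a)$. Its members then satisfy (A2).

Sobolev classes correspond to $a_{jk}=\sqrt{d_j}\,k^{-r_j}$. Let $\varrho=C\sqrt6/\pi$ and take $r_j\ge1$. The class is admissible for $q\le1$ when $\max_j\sqrt{d_j}\le\varrho$. It is admissible for $q=\infty$ when $\sum_j\sqrt{d_j}\le\varrho$, and this is the class in Theorem 2.2 of Guedj and Alquier (2013).

Our benchmark is the minimax risk under the design $\mu$,
$$\mathfrak M_n(\mathcal F,\mu)=\inf_{\tilde\psi}\sup_{\psi^\star\in\mathcal F}\mathbb E\|\tilde\psi-\psi^\star\|^2,$$
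computed with $\mathcal N(0,\sigma^2)$ noise independent of the covariates. The competitors $\tilde\psi$ may depend on both $\mu$ and $\mathcal F$. Finally, set
$$\beta_q=\min\{(1-1/q)_+,\,1/2\},\qquad\tau=\min\{s^{\beta_q},\sqrt n\}.$$
In particular $\tau=1$ when $q\le1$.

**Theorem 2.1.** *Use the subset prior and assume (A1). For every design $\mu$, every admissible class $\mathcal F=\mathcal F_q(a)$, every $\psi^\star\in\mathcal F$ and every $\varepsilon\in(0,1)$, with probability at least $1-\varepsilon$,*
$$R(\hat\psi)-R(\psi^\star)\le\mathcal D\left\{\tau\log(np)\Big(\mathfrak M_n(\mathcal F,\mu)+\frac1n\Big)+\frac{\log(1/\varepsilon)}n\right\}.$$
*The same bound holds in expectation, without the last term.*

The constant does not depend on $\mu$, $q$ or $a$, and none of these enters the estimator. Since the minimax risk increases with the class, the theorem extends with $\tau=1$ to any union of admissible classes with $q\le1$. One example is the set of functions with a given number of active covariates, at unknown positions, whose Sobolev norms of orders $r_j\ge1$ sum to at most $\varrho$. For the class of Guedj and Alquier, $\tau\le\sqrt s$, where $s$ is the number of active covariates.

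Both factors in the bound are needed.

**Theorem 2.2.** *Assume (A1).*

*(i) Let $q>1$ and $s\le p$, with $\tau\ge\mathcal D$. There are a design $\mu$ and an admissible Sobolev class $\mathcal F=\mathcal F_q(a)$ with $s$ nonzero rows such that, under either prior,*
$$\mathfrak M_n(\mathcal F,\mu)\le\frac{\mathcal D}n\qquad\text{and}\qquad\sup_{\psi^\star\in\mathcal F}\mathbb E\|\hat\psi-\psi^\star\|^2\ge\frac{c\,\tau}n.$$

*(ii) Let $p\ge3$. There are a design $\mu$ and admissible classes $\mathcal F^1,\dots,\mathcal F^p$, each with one nonzero row, such that*
$$\max_j\mathfrak M_n(\mathcal F^j,\mu)\le\frac{\mathcal D}n\qquad\text{and}\qquad\mathfrak M_n\Big(\bigcup_j\mathcal F^j,\mu\Big)\ge c\min\Big(1,\frac{\log p}n\Big).$$

By (i), $q=1$ is the exact threshold beyond which these estimators can lose a polynomial factor. By (ii), no procedure can improve on the logarithm of Theorem 2.1 when $n\le p\le e^n$. We do not settle whether another procedure could avoid $\log n$ for bounded $p$, and we make no claim about the cost of sampling from $\hat\Pi$.

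The nested prior behaves differently, already with a single covariate.

**Theorem 2.3.** *Assume (A1). Let $p=1$, $r\ge1$ and $\mathcal F=\{\psi_\theta:\sum_kk^{2r}\theta_k^2\le\varrho^2\}$. Let $\mu$ have density $\frac\gamma2|x|^{\gamma-1}$, with $\gamma\in(0,1)$. For $n$ large enough,*
$$\sup_{\psi^\star\in\mathcal F}\mathbb E\|\hat\psi-\psi^\star\|^2\ \begin{cases}\ \ge c\,n^{-1+\frac1{2r+\gamma}}&\text{under the nested prior,}\\[2pt]\ \le\mathcal D\,(n/\log n)^{-1+\frac1{2r+1}}&\text{under the subset prior,}\end{cases}$$
*where the constants may also depend on $r$ and $\gamma$.*

Thus the bounded density assumed by Guedj and Alquier cannot be dropped for the prior to which they apply it, whereas their other prior does not need it.

## 3. Sparse approximation

An oracle inequality reduces prediction to approximation by a few dictionary functions. To prove Theorem 2.1, we have to relate the number of functions needed to an obstruction that every estimator faces.

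For $t>0$, let $N_{\mathcal F}(t)$ be the largest dimension of a subspace of $L^2(\mu)$ whose centered ball of radius $\sqrt t$ lies in $\mathcal F$. This is the inverse function of the Bernstein widths. It is finite for admissible classes, which are precompact by (5.1) below. Such a ball forces a risk of order at least $\min\{t,N_{\mathcal F}(t)/n\}$.

**Theorem 3.1.** *Let $\mu$ be any design and $\mathcal F=\mathcal F_q(a)$ an admissible class. Let $t>0$ and $N=1+N_{\mathcal F}(t)$. For every $\psi\in\mathcal F$ and every integer $m\ge1$, there is a $\theta$ with $\|\theta\|_1\le C$, $\|\theta\|_0\le m+2N+2$ and*
$$\|\psi-\psi_\theta\|^2\le\mathcal D\,s^{2\beta_q}\,\frac Nm\;t\,\log\Big(eN+\frac1t\Big).$$

For $q\le1$, take $m=N$. Then $3N+2$ sines and cosines achieve squared accuracy $t$, up to a logarithm. No subspace of dimension below $N-1$ achieves a squared accuracy smaller than $t$ on the whole class, even if it is tailored to $\mu$.

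For one covariate, the uniform-norm bounds of DeVore and Temlyakov (1995) give the worst case over $\mu$, and Kesseböhmer and Wiegmann (2023) identify the polynomial order of Sobolev widths for a given $\mu$. Theorem 3.1 compares trigonometric approximation with the widths at each scale, for each $\mu$ and any number of covariates. It also keeps the coefficients inside the support of the prior.

## 4. Case studies

Constants in Models 1 and 2 may also depend on $r$ and $\gamma$.

**Model 1 (a sampled trajectory).** Let $p\ge n$, let $B$ be a standard Brownian motion, and let $U$ be independent and uniform on $(-1,1)$. The covariates are $X_j=U+B_{j/p}$ modulo $2$. The class is $\mathcal F=\mathcal F_1(a)$, with $a_{jk}=\varrho k^{-r}$ for all $j$, and $r\ge1$.

Every marginal is uniform. If the covariates were independent, the minimax risk would be at least $cn^{-1/2}$, by Lemma 5.5 applied to $\lfloor\sqrt n\rfloor$ covariates. Dependence changes the rate, and the Gibbs estimators follow it.

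**Proposition 4.1.** *In Model 1, let $r\ne2$ and $\nu=\min\{\frac{2r+2}{2r+5},\frac23\}$. Then $\mathfrak M_n(\mathcal F,\mu)\ge cn^{-\nu}$. Under (A1) and the subset prior,*
$$\sup_{\psi^\star\in\mathcal F}\mathbb E\|\hat\psi-\psi^\star\|^2\le\mathcal D\big(\log(np)/n\big)^\nu.$$

The exponent is $4/7$ for $r=1$ and stops increasing at $r=2$.

**Model 2 (a pole).** Here $p=1$ and the density is $\frac\gamma2|x|^{\gamma-1}$, as in Theorem 2.3. A narrow oscillation at the origin carries enough mass to matter. The nested prior can reach it only by paying for all the lower frequencies.

**Model 3 (a rare common event).** Let $\kappa\in[0,1/2]$. With probability $\kappa$, the covariate vector equals $\mathbf x^0=(1/2,\dots,1/2)$. Otherwise its coordinates are independent and uniform on $\{-1/2,1/2\}$.

Put $Z_j=\varphi_{j3}$, which takes the values $\pm1$. Every additive function coincides $\mu$-almost surely with some $b_0+\sum_{j\ge1}b_jZ_j$, and
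$$\Big\|b_0+\sum_{j\ge1}b_jZ_j\Big\|^2=\kappa\Big(\sum_{j\ge0}b_j\Big)^2+(1-\kappa)\sum_{j\ge0}b_j^2.\tag{4.1}$$
An average of many $Z_j$ detects the common event at the cost of one parameter, but has no good sparse approximation. This design proves Theorem 2.2.

## 5. Proofs

We establish five lemmas and a general inequality, Theorem 5.1, from which the results follow. Write $\Delta(\theta)=\|\psi_\theta-\psi^\star\|^2$. For a finite-dimensional subspace $V$ of $L^2(\mu)$, put
$$\Lambda(\theta,V)=\sum_{j,k}|\theta_{jk}|\operatorname{dist}(\varphi_{jk},V).$$
The eigenvalues of a nonnegative compact operator are $\lambda_1\ge\lambda_2\ge\cdots$, completed by zeros, and $g\otimes g$ is the operator $f\mapsto\langle f,g\rangle g$.

If $\theta=(a_{jk}u_{jk})$ belongs to an admissible class, then $\sum_ja_{j1}\|u_j\|_2\le C$, since the mass of each $u_j$ may be moved to its first coordinate. As $a_{jk}\le a_{j1}k^{-r_0}$, the Cauchy–Schwarz inequality gives
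$$\sum_j\sum_{k>k_0}|\theta_{jk}|\le\mathcal D\,k_0^{1/2-r_0}\qquad(k_0\ge1).\tag{5.1}$$

The first lemma is a standard PAC-Bayesian computation (Catoni, 2007; T. Zhang, 2006). Its moment bound is that of Guedj and Alquier (2013).

**Lemma 5.1.** *Assume (A1) and (A2). Under either prior, $\Pi(\{0\})\ge c$, and for every measurable set $U$ with $\Pi(U)>0$,*
$$\mathbb E\int e^{c(n\Delta(\theta)+\|\theta\|_0)}\,\hat\Pi(\mathrm d\theta)\le\mathcal D\,\Pi(U)^{-1/2}\exp\Big(n\sup_U\Delta\Big).$$

*Proof.* The unnormalized model weights sum to a number between $1$ and $\sum_{i\ge0}(\frac\alpha{1-\alpha})^i=\frac{1-\alpha}{1-2\alpha}$. This gives the first claim. Choose $c_\alpha>0$ with $\alpha e^{c_\alpha}<1/2$. The same sum shows that $\int e^{c_\alpha\|\theta\|_0}\mathrm d\Pi\le\mathcal D$.

Let $\|\theta\|_1\le C$ and $f=\psi^\star-\psi_\theta$, so that $|f|\le2C$. The quantity $\Delta_n(\theta)=R_n(\psi_\theta)-R_n(\psi^\star)$ is the average of the variables $W_i=2\xi_if(\mathbf X_i)+f(\mathbf X_i)^2$, whose mean is $\Delta$. For $k\ge2$,
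$$\mathbb E|W_1|^k\le2^{k-1}(2C)^{k-2}\big(2^{k-1}k!\,\sigma^2L^{k-2}+(2C)^k\big)\Delta\le\frac{k!}2\,8(\sigma^2+C^2)\Delta\,w^{k-2}.$$
Bernstein's inequality (Boucheron, Lugosi and Massart, 2013, Theorem 2.10) states that independent variables with $\sum_i\mathbb E|W_i|^k\le\frac{k!}2vw^{k-2}$ for all $k\ge2$ satisfy $\log\mathbb Ee^{x\sum_i(W_i-\mathbb EW_i)}\le vx^2/(2(1-w|x|))$ for $|x|<1/w$. Taking $x=\pm\delta/n$ yields
$$\log\mathbb Ee^{\pm\delta(\Delta_n-\Delta)}\le\frac{4\delta(\sigma^2+C^2)}{n-w\delta}\,\delta\Delta\le\ell\delta\Delta.$$

Put $g=(1-\ell)\delta\Delta+c_\alpha\|\theta\|_0$, $I_0=\int e^{-\delta\Delta_n}\mathrm d\Pi$ and $I_1=\int e^{g-\delta\Delta_n}\mathrm d\Pi$. By Fubini's theorem, $\mathbb EI_1\le\mathcal D$. Jensen's inequality for $\Pi(\cdot|U)$ gives
$$\mathbb E[1/I_0]\le\Pi(U)^{-1}\int\mathbb Ee^{\delta\Delta_n}\,\Pi(\mathrm d\theta|U)\le\Pi(U)^{-1}e^{2\delta\sup_U\Delta}.$$
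Finally $\int e^{g/2}\mathrm d\hat\Pi\le(I_1/I_0)^{1/2}$. Apply the Cauchy–Schwarz inequality and use $cn\le\delta\le n$. ∎

The next lemma is Maurey's sampling argument (Pisier, 1981) under exact linear constraints. The idea of enforcing them by a random walk comes from iterated rounding (Beck and Fiala, 1981; Bansal, 2019).

**Lemma 5.2.** *Let $\theta$ have finite support, let $\dim V=v$, and let $m\ge1$ be an integer. There is a $\theta'$, supported in the support of $\theta$, such that*
$$\|\theta'\|_1=\|\theta\|_1,\qquad\|\theta'\|_0\le m+2v+4,\qquad\|\psi_{\theta'}-\psi_\theta\|^2\le2\Lambda(\theta,V)^2/m.$$

*Proof.* After relabeling and changing signs, $\psi_\theta=\sum_i\theta_ig_i$ with all $\theta_i>0$. Take numbers $b_i>\operatorname{dist}(g_i,V)$ and put $\Lambda=\sum_i\theta_ib_i$. By compactness it suffices to obtain the error $2\Lambda^2/m$.

Let $P$ be the orthogonal projection onto $V$. Set $f_i=P^\perp g_i/b_i$ and $y_i=m\theta_ib_i/\Lambda$, so that $\|f_i\|\le1$ and $\sum_iy_i=m$. Let $E$ be the space of vectors $z$ with
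$$\sum_iz_i=0,\qquad\sum_iz_i/b_i=0,\qquad\sum_iz_iPg_i/b_i=0.$$
Its codimension is at most $v+2$.

We run a walk from $y$ inside the box $\prod_i[\lfloor y_i\rfloor,\lfloor y_i\rfloor+1]$. Let $F$ be the current set of noninteger coordinates, and stop if $|F|\le2v+4$. Otherwise, the vectors of $E$ supported in $F$ form a space of dimension at least $|F|/2$. On this space the quadratic form $z\mapsto\|\sum_iz_if_i\|^2$ has trace at most $|F|$. Hence the space contains a unit vector $z$ with $\|\sum_iz_if_i\|^2\le2$.

Move along $\pm z$ until another coordinate becomes an integer, choosing between the two endpoints so that the step has mean zero. The walk stops after a bounded number of steps, at a point $y'$. Martingale increments are orthogonal, so
$$\mathbb E\Big\|\sum_i(y_i'-y_i)f_i\Big\|^2\le2\,\mathbb E\|y'-y\|_2^2\le2\sum_i(y_i-\lfloor y_i\rfloor)\le2m.$$
Fix a realization for which the squared norm on the left is at most $2m$, and put $\theta_i'=\Lambda y_i'/(mb_i)$. Since $y'\ge0$ and $\sum_iy_i'=m$, at most $m$ coordinates of $y'$ are positive integers. This gives the bound on $\|\theta'\|_0$. Since $y'-y\in E$, the $\ell^1$-norm is preserved and $\psi_{\theta'}-\psi_\theta=\frac\Lambda m\sum_i(y_i'-y_i)f_i$. ∎

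We now come to the only step that uses the trigonometric structure.

**Lemma 5.3.** *Let $\mu$ be any design, let $k^{r_0}a_k$ be nonnegative and nonincreasing, and put $T=\sum_ka_k^2\,\varphi_{jk}\otimes\varphi_{jk}$ for a fixed $j$. For all integers $m\ge1$ and all $\eta\in(0,1]$,*
$$\sum_{i\ge m}\lambda_i(T)\le\mathcal D\,m\log(e/\eta)\,\big(\lambda_m(T)+\eta a_1^2\big).$$

*Proof.* We may assume $a_1=1$ and work in the complex space $L^2(\mu)$. For a nonnegative trace-class operator $B$, let
$$\Phi(B)=\sum_i\min(\lambda_i(B),1)=\min_P\{\operatorname{rank}P+\operatorname{tr}(P^\perp B)\},$$
where $P$ ranges over orthogonal projections of finite rank. The functional $\Phi$ is monotone and unitarily invariant. It is also subadditive, as one sees by projecting onto the sum of two optimal ranges.

*Step 1: shifting frequencies.* Put $e_h(\mathbf x)=e^{\mathrm i\pi hx_j}$ and $G_k=\sum_{l\le k}\varphi_{jl}\otimes\varphi_{jl}$. Multiplication by $e_1$ is unitary and maps $e_h$ to $e_{h+1}$. So for $x>0$ and an interval of integers $I$, the number $\Phi(x\sum_{h\in I}e_h\otimes e_h)$ depends only on $x$ and $|I|$. It is nondecreasing and subadditive in $|I|$. Moreover, for $k\ge1$,
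$$\frac12\sum_{|h|\le(k-1)/2}e_h\otimes e_h\preceq G_k\preceq\sum_{|h|\le k/2}e_h\otimes e_h.$$
The left sum has at least $k/2$ terms and the right one at most $k+1$. Therefore, for any integer $Q\ge1$,
$$\Phi(xG_{k'})\le8Q\,\Phi(xG_k)\qquad\text{whenever }k\ge1\text{ and }k'+1\le2Qk.\tag{5.2}$$

*Step 2: a doubling inequality.* Since $2r_0>1$, we can fix an integer $Q$ with $\Gamma:=Q^{2r_0}\ge16Q$. For $y>0$, let $k(y)=\#\{k:a_k^2\ge y\}$, so that $yG_{k(y)}\preceq T$. Define
$$\Psi(t)=\sup_{y>0}\Phi\big(yG_{k(y)}/t\big)\le\operatorname{tr}(T)/t.$$
From $a_{Qk}^2\le a_k^2/\Gamma$ we get $k(y/\Gamma)+1\le Q(k(y)+1)$. If $k(y)\ge1$, then (5.2) applies to $k=k(y)$ and $k'=k(y/\Gamma)$. If $k(y)=0$, then $G_{k(y/\Gamma)}$ has rank below $Q$. Hence
$$\Psi(t/\Gamma)=\sup_{y>0}\Phi\big(yG_{k(y/\Gamma)}/t\big)\le8Q\,\Psi(t)+Q.$$

Take $t=\Gamma(\lambda_m(T)+\eta)$. Each operator $yG_{k(y)}/t$ has at most $m-1$ eigenvalues in $[1/\Gamma,\infty)$. Summing the inequality $\Gamma\min(\lambda,1)\le\min(\Gamma\lambda,1)+\Gamma\mathbf 1_{\lambda\ge1/\Gamma}$ over its spectrum gives
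$$\Gamma\Psi(t)\le\Psi(t/\Gamma)+\Gamma(m-1)\le8Q\,\Psi(t)+Q+\Gamma(m-1).$$
As $\Gamma\ge16Q$, it follows that $\Psi(t)\le2m$.

*Step 3: summing over scales.* For any integer $l_0\ge0$,
$$T\preceq\sum_{l=0}^{l_0}2^{1-l}G_{k(2^{-l})}+\sum_{k:\,a_k^2<2^{-l_0}}a_k^2\,\varphi_{jk}\otimes\varphi_{jk}.$$
The last operator has trace at most $\sum_k\min(2^{-l_0},k^{-2r_0})\le\mathcal D\,2^{-l_0(1-1/(2r_0))}$. This is at most $\eta$, hence at most $t$, for some $l_0\le\mathcal D\log(e/\eta)$. Subadditivity gives $\Phi(T/t)\le4(l_0+1)m+1$. Since $\lambda_m(T)\le t$, we have $\sum_{i\ge m}\lambda_i(T)\le t\,\Phi(T/t)$, which proves the lemma. ∎

The following lemma passes from one covariate to many, under arbitrary dependence. Its random selection is in the spirit of the restricted invertibility principle of Bourgain and Tzafriri (1987), which L. Zhang (2013) uses in the linear model.

**Lemma 5.4.** *Let $\mathcal F=\mathcal F_q(a)$ be admissible, $\theta\in\Theta_q(a)$, $t>0$ and $N=1+N_{\mathcal F}(t)$. There is a subspace $V$ with $\dim V<N$ and*
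$$\Lambda(\theta,V)^2\le\mathcal D\,s^{2\beta_q}Nt\log(eN+1/t).$$

*Proof.* We use the following consequence of the singular value decomposition. If a compact operator $A$ maps the unit ball of a Hilbert space into $\mathcal F$, and $P$ is an orthogonal projection, then
$$\#\{i:\lambda_i(P^\perp AA^*P^\perp)\ge t\}\le\#\{i:\lambda_i(AA^*)\ge t\}<N.\tag{5.3}$$

*Step 1: reduction to two cases.* Assume $\theta\ne0$ and write $\theta_{jk}=a_{jk}u_{jk}$, with $u_j=0$ on the zero rows of $a$. We rescale the rows to obtain $\theta_{jk}=b_{jk}v_{jk}$, and we choose weights $\omega_j$.

- **Case I: $q\le2$.** For $q\ge1$, take $b=a$ and $v=u$. For $q<1$, take $b_j=\|u_j\|_2^{1-q}a_j$, so that $\|v_j\|_2=\|u_j\|_2^q$. Hölder's inequality gives $\mathcal F_1(b)\subset\mathcal F$ and $\sum_j\|v_j\|_2\le s^{\beta_q}$. Put $\omega_j=\|v_j\|_2/\sum_l\|v_l\|_2$.
- **Case II: $q>2$.** Take $b_j=\|u_j\|_2a_j$. Then $\mathcal F_\infty(b)\subset\mathcal F$ and $\|v_j\|_2\le1$. Put $\omega_j=1$.

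In both cases $\sum_j\omega_jb_{j1}^2\le C^2$. Define $A_jz=\sum_kb_{jk}z_k\varphi_{jk}$ on $\ell^2$, and put $T_j=A_jA_j^*$ and $\Sigma=\sum_j\omega_jT_j$. The map $(z_j)\mapsto\sum_j\sqrt{\omega_j}A_jz_j$ sends the unit ball into $\mathcal F$.

Let $V$ be spanned by the eigenvectors of $\Sigma$ with eigenvalue at least $64t$. By (5.3), $\dim V<N$. Let $P$ project onto $V$, and set $\tilde T_j=P^\perp T_jP^\perp$. Two applications of the Cauchy–Schwarz inequality give
$$\Lambda(\theta,V)^2\le\Big(\sum_j\|v_j\|_2\sqrt{\operatorname{tr}\tilde T_j}\Big)^2\le s^{2\beta_q}\sum_j\omega_j\operatorname{tr}\tilde T_j.\tag{5.4}$$

*Step 2: the leading eigenvalues.* We claim that
$$\sum_j\omega_j\lambda_i(\tilde T_j)\le\mathcal D\,tN/i\qquad(1\le i\le N).\tag{5.5}$$
Fix $i$ and put $x_j=\omega_j\lambda_i(\tilde T_j)/(64t)$. Since $\sum_j\omega_j\tilde T_j\preceq64t\,\mathrm{Id}$, we have $x_j\le1$. Discard the indices with $x_j=0$.

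Let $F_j:\mathbb R^i\to L^2(\mu)$ map the canonical basis to $i$ leading orthonormal eigenvectors of $\tilde T_j$. Then $\sum_jx_jF_jF_j^*\preceq\mathrm{Id}$. By the singular value decomposition, there are contractions $O_j:\mathbb R^i\to\ell^2$ with
$$P^\perp A_jO_j=8\sqrt{tx_j/\omega_j}\;F_j.$$
Form disjoint groups $g$ of indices, each with total $x_g=\sum_{j\in g}x_j\in[1,2)$, until the remaining indices have total below $1$. If there are $H$ groups, then $\sum_jx_j\le2H+1$. It is enough to show $H\le16N/i$.

Independently for each group, we draw an operator $B_g:\mathbb R^i\to L^2(\mu)$.

- In Case I, draw $j(g)\in g$ with probabilities $x_j/x_g$, and put $B_g=F_{j(g)}$. Let $W=\sum_g\omega_{j(g)}/x_{j(g)}$, so that $\mathbb EW\le1$.
- In Case II, draw independent uniform signs $\zeta_j$, and put $B_g=\sum_{j\in g}\zeta_j\sqrt{x_j/x_g}\,F_j$. Let $W=1$.

In both cases $\mathbb EB_gB_g^*=\sum_{j\in g}(x_j/x_g)F_jF_j^*$ and $\mathbb E\operatorname{tr}[(B_gB_g^*)^2]\le3i$. To check the last bound in Case II, expand the product. Each trace is at most $i$ in absolute value, and the expected coefficients are nonnegative with sum $\mathbb E(\sum_{j\in g}\zeta_j\sqrt{x_j/x_g})^4\le3$.

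Thus $M=\sum_gB_gB_g^*$ has rank at most $iH$ and satisfies
$$\mathbb E\operatorname{tr}M=iH,\qquad\mathbb EM\preceq\mathrm{Id},\qquad\mathbb E\operatorname{tr}M^2\le\operatorname{tr}[(\mathbb EM)^2]+3iH\le4iH.$$
Let $N'$ count the eigenvalues of $M$ that are at least $1/4$. Sum the inequality $\lambda\le\frac14+\frac{\lambda^2}{16}+4\cdot\mathbf 1_{\lambda\ge1/4}$ over the positive eigenvalues and take expectations. This gives $\mathbb EN'\ge iH/8$. Since $N'\le iH$ and $\mathbb P(W>16)\le1/16$, some realization has $W\le16$ and $N'\ge iH/16$.

For this realization, define an operator on vectors $z=(z_g)\in(\mathbb R^i)^H$ by
$$Az=\frac14\sum_g\sqrt{\frac{\omega_{j(g)}}{x_{j(g)}}}\,A_{j(g)}O_{j(g)}z_g\quad\text{(Case I)},\qquad Az=\frac14\sum_g\sum_{j\in g}\frac{\zeta_j}{\sqrt{x_g}}A_jO_jz_g\quad\text{(Case II)}.$$
In Case I it maps the unit ball into $\mathcal F_1(b)$, by the Cauchy–Schwarz inequality and $W\le16$. In Case II it maps the unit ball into $\mathcal F_\infty(b)$. In both cases $P^\perp Az=2\sqrt t\sum_gB_gz_g$, so $P^\perp AA^*P^\perp=4tM$. By (5.3), $iH/16\le N'<N$, and (5.5) follows.

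*Step 3: the whole trace.* By (5.5) and the monotonicity of the eigenvalues,
$$\sum_j\omega_j\sum_{i<2N}\lambda_i(\tilde T_j)\le\mathcal D\,tN\log(eN).$$
As $P$ has rank below $N$, the min-max principle gives $\lambda_i(\tilde T_j)\le\lambda_i(T_j)$ and $\lambda_{2N}(T_j)\le\lambda_N(\tilde T_j)$. Apply Lemma 5.3 with $m=2N$ and $\eta=\min(t,1)$, and then (5.5) with $i=N$:
$$\sum_j\omega_j\sum_{i\ge2N}\lambda_i(\tilde T_j)\le\mathcal DN\log(e/\eta)\sum_j\omega_j\big(\lambda_N(\tilde T_j)+\eta b_{j1}^2\big)\le\mathcal D\,tN\log(e/\eta).$$
Inserting both bounds into (5.4) completes the proof. ∎

The last lemma is Assouad's classical bound.

**Lemma 5.5.** *For every $t>0$, $\ \mathfrak M_n(\mathcal F,\mu)\ge\min\{t/2,\ \sigma^2N_{\mathcal F}(t)/(8n)\}$.*

*Proof.* Let $d=N_{\mathcal F}(t)\ge1$, and take an orthonormal basis $g_1,\dots,g_d$ of a subspace realizing it. With $\eta^2=\min\{t/d,\sigma^2/(4n)\}$, all the functions $\eta\sum_i\pm g_i$ belong to $\mathcal F$. Changing one sign changes the law of the sample by a Kullback–Leibler divergence $2n\eta^2/\sigma^2\le1/2$, hence by at most $1/2$ in total variation. Since $(x-\eta)^2+(x+\eta)^2\ge2\eta^2$, each coordinate contributes at least $\eta^2/2$ to the risk averaged over the signs. ∎

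**Theorem 5.1.** *Use the subset prior and assume (A1). Let $\psi^\star=\psi_\theta$, with $\theta$ in an admissible set $\Theta_q(a)$. For every finite-dimensional subspace $V$ and every integer $m\ge1$,*
$$\frac1n\log\mathbb E\,e^{cn\|\hat\psi-\psi^\star\|^2}\le\mathcal D\left\{\frac{\Lambda(\theta,V)^2}m+\frac{(m+\dim V)\log(np)}n\right\}.$$
*Consequently, a bound of the same form holds for $\mathbb E\|\hat\psi-\psi^\star\|^2$. It also holds for $\|\hat\psi-\psi^\star\|^2$ with probability at least $1-\varepsilon$, after adding $\mathcal D\log(1/\varepsilon)/n$.*

*Proof.* Truncate $\theta$ at $k\le K$. By (5.1), this changes $\psi_\theta$ by at most $\mathcal D/\sqrt n$ in supremum norm. Lemma 5.2 then provides $\theta'$, with support $J\subset\{1,\dots,p\}\times\{1,\dots,K\}$, such that
$$\|\theta'\|_1\le C,\qquad|J|\le m+2\dim V+4,\qquad\Delta(\theta')\le4\Lambda(\theta,V)^2/m+\mathcal D/n.$$
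Let $\mathcal B$ be the $\ell^1$-ball of radius $C$ in $\mathbb R^J$, and let $U=(1-n^{-1/2})\theta'+n^{-1/2}\mathcal B\subset\mathcal B$. Then
$$\sup_U\Delta\le2\Delta(\theta')+8C^2/n,\qquad\Pi(U)\ge\frac{1-2\alpha}{1-\alpha}\Big(\frac\alpha{pK\sqrt n}\Big)^{|J|}.$$
Lemma 5.1 gives the result for the randomized estimator, and convexity gives it for the aggregated one. The consequences follow from the inequalities of Jensen and Markov. ∎

**Proof of Theorem 3.1.** Take $V$ from Lemma 5.4. By (5.1), we can truncate the coefficients of $\psi$ at a level so high that the squared truncation error is below the claimed bound. Then apply Lemma 5.2. ∎

**Proof of Theorem 2.1.** Put $t=2\mathfrak M_n(\mathcal F,\mu)+1/n$. The zero estimator shows that $t\le2C^2+1$. Since $t/2>\mathfrak M_n(\mathcal F,\mu)$, Lemma 5.5 forces
$$N=1+N_{\mathcal F}(t)\le\mathcal Dnt\le\mathcal Dn.$$
Apply Theorem 5.1 with the subspace of Lemma 5.4 and $m=\lceil s^{\beta_q}N\rceil$. Its right-hand side is at most
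$$\mathcal D\big\{s^{\beta_q}t\log n+s^{\beta_q}N\log(np)/n\big\}\le\mathcal D\,s^{\beta_q}\,t\log(np).$$
Alternatively, take $V=\{0\}$ and $m=\lceil\sqrt n\rceil$. Then $\Lambda\le C$, and the right-hand side is at most $\mathcal D\log(np)/\sqrt n\le\mathcal D\sqrt n\,t\log(np)$. Keep the better of the two bounds. ∎

**Proof of Theorem 2.2.** We use Model 3 and the following fact. If $g_1,g_2$ are orthonormal, estimating each coefficient by $n^{-1}\sum_iY_ig_l(\mathbf X_i)$ gives a risk at most
$$\operatorname{dist}(\psi^\star,\operatorname{span}(g_1,g_2))^2+2(\sigma^2+C^2)/n.\tag{5.6}$$

(i) Let $\eta=\tau/\sqrt n\le1$ and $\kappa=c_1/\tau$, where $c_1\le1/2$ is chosen below, and assume $\tau\ge1/c_1$. Take $a_{jk}=\eta\varrho s^{1/q-1}/k$ for $j\le s$, and zero otherwise. Then $\|a_j\|_2=\eta Cs^{1/q-1}$, so the class is admissible by Hölder's inequality.

For a member of the class, the coefficients in (4.1) satisfy $|b_j|\le\|a_j\|_2\|u_j\|_2$ for $j\ge1$. Hence
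$$\sum_{j\ge1}b_j^2\le\eta^2C^2s^{2/q-2}s^{(1-2/q)_+}=\eta^2C^2s^{-2\beta_q}\le C^2/n.$$
Let $\bar Z=s^{-1}\sum_{j\le s}Z_j$. By (4.1), replacing $b_1,\dots,b_s$ by their average moves the function by at most $C/\sqrt n$, and the result lies in $\operatorname{span}(1,\bar Z)$. So (5.6) gives $\mathfrak M_n(\mathcal F,\mu)\le\mathcal D/n$.

Now take $\psi^\star=\frac13\eta\varrho\bar Z$. It belongs to the class, with $u_{j3}=s^{-1/q}$ for $j\le s$. Since $1/s\le\tau^{-2}\le\kappa$, we have $\|\psi^\star\|^2\le\mathcal D\eta^2\kappa$. Also $n\eta^2\kappa=c_1\tau\ge1$. Lemma 5.1 with $U=\{0\}$ and Jensen's inequality yield
$$\mathbb E\int\big(1+\|\theta\|_0+n\|\psi_\theta\|^2\big)\,\hat\Pi(\mathrm d\theta)\le\mathcal Dn\eta^2\kappa,$$
where $\mathcal D$ does not depend on $c_1$.

The representation of $\psi_\theta$ in (4.1) has at most $1+\|\theta\|_0$ nonzero coefficients, and $\sum_{j\ge0}b_j^2\le2\|\psi_\theta\|^2$. Thus $|\psi_\theta(\mathbf x^0)|^2\le2(1+\|\theta\|_0)\|\psi_\theta\|^2$. By the Cauchy–Schwarz inequality, both estimators satisfy
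$$\mathbb E|\hat\psi(\mathbf x^0)|\le\mathbb E\int|\psi_\theta(\mathbf x^0)|\,\hat\Pi(\mathrm d\theta)\le\mathcal D\sqrt n\,\eta^2\kappa=\mathcal Dc_1\eta.$$
Choose $c_1$ so that this is at most $\eta\varrho/6$. Since $\psi^\star(\mathbf x^0)=\eta\varrho/3$ and $\mu(\{\mathbf x^0\})\ge\kappa$,
$$\mathbb E\|\hat\psi-\psi^\star\|^2\ge\kappa\eta^2\varrho^2/36=c\,\tau/n.$$

(ii) Take $\kappa=0$, and let $\mathcal F^j$ have the single nonzero row $a_{jk}=\varrho/k$. It lies in $\operatorname{span}(1,Z_j)$, so (5.6) gives the first bound.

Let $\eta^2=\min\{\varrho^2/9,\ \sigma^2\log(p)/(8n)\}$. The functions $\eta Z_j\in\mathcal F^j$ are at mutual squared distance $2\eta^2$. The corresponding sample laws are within Kullback–Leibler divergence $\log(p)/16$ of the law under $\psi^\star=0$. By Fano's inequality, any guess of $j$ fails with average probability at least $1-1/16-\log2/\log p>0.3$. The minimax risk on the union is therefore at least $0.15\,\eta^2$. ∎

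**Proof of Theorem 2.3.** Let $V_M=\operatorname{span}(\varphi_1,\dots,\varphi_M)$. On $\mathcal F$ we have $\Lambda(\theta,V_M)^2\le\varrho^2\sum_{k>M}k^{-2r}\le\varrho^2M^{1-2r}$. Theorem 5.1 with $m=M=\lceil(n/\log n)^{1/(2r+1)}\rceil$ gives the upper bound.

For the lower bound, consider the modulated Fejér kernel
$$g_M(x)=\cos(2M\pi x)\,\frac{\sin^2(M\pi x/2)}{M\sin^2(\pi x/2)}=\sum_{|h|<M}\Big(1-\frac{|h|}M\Big)\cos\big((2M+h)\pi x\big).$$
It is orthogonal to $V_M$ for Lebesgue measure, and $\int_{-1}^1g_M^2\,\mathrm dx\ge2M/3$. The bound $|g_M(x)|\le\min\{M,1/(Mx^2)\}$ gives
$$\|g_M\|^2\le\mathcal DM^{2-\gamma},\qquad\int_{-1}^1g_M^2\,|x|^{1-\gamma}\,\mathrm dx\le\mathcal DM^\gamma.$$
So for every $f\in V_M$, by the Cauchy–Schwarz inequality,
$$2M/3\le\int_{-1}^1(g_M-f)\,g_M\,\mathrm dx\le\mathcal D\,\|g_M-f\|\,M^{\gamma/2}.$$
Hence $\|g_M\|$ and $\operatorname{dist}(g_M,V_M)$ are both of order $M^{1-\gamma/2}$.

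Take $M=\lfloor n^{1/(2r+\gamma)}\rfloor$, $\eta^2=c_2M/n$ and $\psi^\star=\eta g_M/\|g_M\|$. Its coefficients satisfy $\sum_kk^{2r}\theta_k^2\le\mathcal D\eta^2M^{2r+\gamma-1}\le\mathcal Dc_2$, so $\psi^\star\in\mathcal F$ for small $c_2$. Decreasing $c_2$ if necessary, Lemma 5.1 with $U=\{0\}$ gives
$$\mathbb E\,\hat\Pi(\|\theta\|_0>M)\le\mathcal De^{-cM}.$$
Under the nested prior, $\|\theta\|_0\le M$ implies $\psi_\theta\in V_M$ almost surely. The distance to $V_M$ is convex and is bounded by $C$ on the support of the prior. So both estimators satisfy $\mathbb E\operatorname{dist}(\hat\psi,V_M)\le\mathcal De^{-cM}$, and
$$\mathbb E\|\hat\psi-\psi^\star\|\ge\operatorname{dist}(\psi^\star,V_M)-\mathcal De^{-cM}\ge c\,\eta$$
for large $n$. Squaring gives the claim. ∎

**Proof of Proposition 4.1.** We begin with the upper bound, which is trivial unless $t:=(\log(np)/n)^\nu\le1$. Put $k_0=t^{-1/(2r+2)}$. For $k\le k_0$, let $M_k=\lceil k^{1-r}t^{-1/2}\rceil\le2k^{1-r}t^{-1/2}$, and choose at most $M_k$ indices such that every $j\le p$ is within $p/M_k$ of one of them. Let $V$ be spanned by the corresponding functions $\varphi_{jk}$.

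Since $\|\varphi_{jk}-\varphi_{j'k}\|^2\le(\pi k/2)^2|j-j'|/p$, the Cauchy–Schwarz inequality gives, on the class,
$$\Lambda(\theta,V)^2\le\mathcal D\Big(\sum_{k\le k_0}\frac{k^{2-2r}}{M_k}+k_0^{1-2r}\Big).$$
Thus $\dim V$ and $\Lambda(\theta,V)^2/t$ are both at most
$$\mathcal D\Big(t^{-1/2}\sum_{k\le k_0}k^{1-r}+k_0^3\Big)\le\mathcal D\,t^{-\max\{3/(2r+2),\,1/2\}}=\mathcal D\,t^{1-1/\nu}.$$
Theorem 5.1 with $m=\lceil t^{1-1/\nu}\rceil$ bounds the risk by $\mathcal Dt$.

For the lower bound, take integers $H,M$ with $1\le H^2\le M\le p$, and let $j_i=i\lfloor p/M\rfloor$ for $i\le M$. For $h,h'\ge1$,
$$\langle\varphi_{j,2h},\varphi_{j',2h'}\rangle=\tfrac12\,\mathbf 1_{h=h'}\exp\big(-\pi^2h^2|j-j'|/(2p)\big).$$
For $x\in[0,1)$, the eigenvalues of the Toeplitz matrix $(x^{|i-i'|})$ are at least the minimum $(1-x)/(1+x)$ of its symbol. Therefore, summing over $i\le M$ and $h\le H$,
$$\Big\|\sum_{i,h}z_{ih}\varphi_{j_i,2h}\Big\|^2\ge\frac cM\sum_{i,h}h^2z_{ih}^2\ge\frac{cH^{2-2r}}M\sum_{i,h}(2h)^{2r}z_{ih}^2.$$
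The function on the left belongs to $\mathcal F$ whenever $\sum_{i,h}(2h)^{2r}z_{ih}^2\le\varrho^2/M$. Hence $N_{\mathcal F}(cH^{2-2r}M^{-2})\ge HM$, and Lemma 5.5 gives
$$\mathfrak M_n(\mathcal F,\mu)\ge c\min\{H^{2-2r}M^{-2},\ HM/n\}.$$
The choice $H=1$, $M=\lfloor n^{1/3}\rfloor$ yields $cn^{-2/3}$. The choice $H=\lfloor n^{1/(2r+5)}\rfloor$, $M=H^2$ yields $cn^{-(2r+2)/(2r+5)}$. ∎

## References

Bach, F. (2017). On the equivalence between kernel quadrature rules and random feature expansions. *J. Mach. Learn. Res.* 18.

Bansal, N. (2019). On a generalization of iterated and randomized rounding. *Proc. STOC*.

Beck, J. and Fiala, T. (1981). "Integer-making" theorems. *Discrete Appl. Math.* 3.

Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

Bourgain, J. and Tzafriri, L. (1987). Invertibility of "large" submatrices with applications to the geometry of Banach spaces and harmonic analysis. *Israel J. Math.* 57.

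Catoni, O. (2007). *PAC-Bayesian Supervised Classification*. IMS Lecture Notes 56.

DeVore, R. and Temlyakov, V. (1995). Nonlinear approximation by trigonometric sums. *J. Fourier Anal. Appl.* 2.

Ferrere, B., Gamboa, F. and Loubes, J.-M. (2026). Minimax additive regression under unknown dependent designs. arXiv:2609.39212.

Guedj, B. and Alquier, P. (2013). PAC-Bayesian estimation and prediction in sparse additive models. *Electron. J. Stat.* 7, 264–291.

Kesseböhmer, M. and Wiegmann, L. (2023). Approximation order of Kolmogorov, Gel'fand, and linear widths for Sobolev embeddings in euclidian measure spaces. arXiv:2303.01320.

Koltchinskii, V. and Yuan, M. (2010). Sparsity in multiple kernel learning. *Ann. Statist.* 38.

Li, Y. and Siegel, J. W. (2024). Entropy-based convergence rates of greedy algorithms. *Math. Models Methods Appl. Sci.*; arXiv:2304.13332.

Meier, L., van de Geer, S. and Bühlmann, P. (2009). High-dimensional additive modeling. *Ann. Statist.* 37.

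Pisier, G. (1981). Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, École Polytechnique.

Raskutti, G., Wainwright, M. J. and Yu, B. (2012). Minimax-optimal rates for sparse additive models over kernel classes via convex programming. *J. Mach. Learn. Res.* 13.

Suzuki, T. (2012). PAC-Bayesian bound for Gaussian process regression and multiple kernel additive model. *Proc. COLT*.

Tan, Z. and Zhang, C.-H. (2019). Doubly penalized estimation in additive regression with high-dimensional data. *Ann. Statist.* 47.

Yang, Y., Pilanci, M. and Wainwright, M. J. (2017). Randomized sketches for kernels: fast and optimal nonparametric regression. *Ann. Statist.* 45.

Yuan, M. and Zhou, D.-X. (2016). Minimax optimal rates of estimation in high dimensional additive models. *Ann. Statist.* 44.

Zhang, L. (2013). Nearly optimal minimax estimator for high-dimensional sparse linear regression. *Ann. Statist.* 41, 2149–2175.

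Zhang, T. (2006). From ε-entropy to KL-entropy: analysis of minimum information complexity density estimation. *Ann. Statist.* 34.
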